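\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\dd}{\,\mathrm{d}}

\title{How Much Can a Transformation Gain?\\ Sharp Limits for Boundary-free Kernel-smoothed Goodness-of-fit Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The boundary-free kernel estimator of a distribution function is built from a bijection, a kernel, and a bandwidth. We determine how far it can improve on the empirical distribution function when all three are chosen with knowledge of the true distribution and of the sample size $n$. For the Cram\'er-von Mises statistic we find the optimum exactly, for every $n$. It uses the uniform kernel and a transformation given by the exit time of a random walk, and it lowers the mean of the statistic by $\frac{3}{20}(4/n)^{1/3}$ to first order. For the normalized Kolmogorov-Smirnov statistic, the largest possible reduction of the mean has exact order $(n\log^5n)^{-1/8}$. The largest amount by which the classical table can be conservative has exact order $(n\log^2n)^{-1/8}$. No smoothness is assumed. In the last part we measure some common transformations against the optimum.
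\end{abstract}

\section{Introduction}
Data on an interval are often transformed before they are smoothed. The logarithm, the probit, and the logit are the usual choices, and they are usually compared by simulation. Such comparisons do not tell us whether some other map would do much better. In this article we ask what the best of all transformations can achieve, as measured by the Kolmogorov-Smirnov (KS) and Cram\'er-von Mises (CvM) statistics.

Let $X_1,\dots,X_n$ be independent observations with distribution function $F$ on an open interval $\Omega$, and let $F_n$ be their empirical distribution function. Take a symmetric probability density $K$ with distribution function $W$, a bandwidth $h>0$, and an increasing bijection $g:\mathbb{R}\to\Omega$. Fauzi and Maesono (2020) studied the boundary-free version
\begin{gather}\label{eq:est}
\widetilde{F}(x)=\frac1n\sum_{i=1}^nW\left(\frac{g^{-1}(x)-g^{-1}(X_i)}{h}\right),\qquad x\in\Omega,
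\end{gather}
of the kernel estimator of Nadaraya (1964), together with the statistics
\begin{gather}
\widetilde{KS}=\sup_{x\in\Omega}|\widetilde{F}(x)-F(x)|,\qquad
\widetilde{CvM}=n\int_\Omega[\widetilde{F}(x)-F(x)]^2\dd F(x).
\end{gather}
The classical statistics $KS_n$ and $CvM_n$ have $F_n$ in place of $\widetilde F$. Here $F$ is always the true distribution, so the statistics can be read either as test statistics under the null hypothesis or as losses of the estimator. Recall that $E[CvM_n]=1/6$.

For a fixed smooth distribution and a fixed second-order kernel, smoothing reduces the quadratic risk by a fraction of order $n^{-1/3}$; see Azzalini (1981), Reiss (1981), and Falk (1983). Swanepoel (1988) and Jones (1990) showed that the uniform kernel maximizes the leading term. Kernels with negative values can gain more (Chac\'on \textit{et al}. 2014), but they need not give distribution functions. In the supremum norm, van der Vaart (1994) and Gin\'e and Nickl (2009) gave conditions under which the smoothed and unsmoothed estimators agree to first order. Hjort and Walker (2001) identified $n^{-1/4}$ as the largest order of bandwidth that keeps a kernel estimator inside the Kolmogorov band.

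Transformations have a longer history in density estimation (Wand \textit{et al}. 1991), where the easiest densities and distribution-free lower bounds have also been studied (Terrell 1990; Devroye and Penrod 1984). For distribution functions, Swanepoel and Van Graan (2005) lowered the order of the pointwise bias by transforming the data towards the uniform law.

These results do not settle our question, because their expansions are not uniform in the transformation. If $g$ may change with $n$, the bias of a compactly supported kernel can be removed entirely outside a set of arbitrarily small probability. It is then not clear even what the order of the best gain should be.

We show that the bias can be moved but not removed. The CvM distance charges for it wherever it is placed. We solve the resulting problem exactly for every $n$, which in particular turns the asymptotic optimality of the uniform kernel into a finite-sample statement. The KS distance hardly notices bias in the tails, and the amount that can be hidden there leads to the rates $(n\log^5n)^{-1/8}$ and $(n\log^2n)^{-1/8}$. To our knowledge, neither optimization has been carried out before.

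Section 2 treats the CvM distance and section 3 the KS distance. Section 4 evaluates some common transformations. All proofs are in the appendix.

\section{Best boundary-free kernel distribution function estimator}
We work under the following conditions:
\begin{enumerate}
\item[\textbf{C1}.] $F$ is continuous, has all its mass in $\Omega$, and is strictly increasing there
\item[\textbf{C2}.] $K$ is a probability density, symmetric about $0$
\item[\textbf{C3}.] $h>0$, and $g$ is an increasing bijection from $\mathbb{R}$ onto $\Omega$
\item[\textbf{C4}.] the triple $(g,K,h)$ is nonrandom, but it may depend on $n$ and $F$ in any way
\end{enumerate}
Optimization over $(g,K,h)$ always refers to this class. Requiring $K$ to be continuous and $g$ to be smooth would change none of our rates or optimal values, since $W$ and $g^{-1}$ can be approximated uniformly.

We call the law of $g^{-1}(X_1)/h$ the \textit{target}. Its distribution function is $G(y)=F(g(hy))$, and the laws of both statistics depend only on $G$, $K$, and $n$. Formula \eqref{eq:est} also makes sense when $g^{-1}$ maps $\Omega$ onto a bounded interval. Such bounded targets will appear as limits.

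The amount of smoothing, measured on the probability scale, is
\begin{gather}
D=\int_\Omega\int_{-\infty}^\infty\left[F\big(g(g^{-1}(x)+hv)\big)-F(x)\right]^2K(v)\dd v\dd F(x).
\end{gather}
Our starting point is that the bias determines $D$.

\begin{theorem}\label{thm:identity}
Under the conditions C1-C4,
\begin{gather}
D=4\int_\Omega\left[\frac12-F(x)\right]Bias[\widetilde F(x)]\dd F(x)\le2\int_\Omega\left|Bias[\widetilde F(x)]\right|\dd F(x).
\end{gather}
\end{theorem}

To describe the optimum, consider a random walk with steps uniform on $[-1,1]$. Start it at $y\in(-L,L)$, and let $N_y$ be the number of steps it takes to leave $(-L,L)$. Define
\begin{gather}\label{eq:pn}
p_n(y)=1-E\left[\left(1-\frac1n\right)^{N_y}\right],\qquad|y|<L,
\end{gather}
and $p_n(y)=0$ elsewhere.

\begin{theorem}\label{thm:exact}
For each $n\ge1$, exactly one $L>0$ makes $p_n$ a probability density. Let $F^*$ be the estimator \eqref{eq:est} with target density $p_n$ and the uniform kernel on $[-1,1]$, and put $\rho_n=nE\int(F^*-F)^2\dd F$. Under the conditions C1-C4,
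\begin{gather}\label{eq:pyth}
E[\widetilde{CvM}]\ge\rho_n+nE\int_\Omega[\widetilde F(x)-F^*(x)]^2\dd F(x).
\end{gather}
Moreover, $\inf_{g,K,h}E[\widetilde{CvM}]=\rho_n$.
\end{theorem}

\begin{remark}
By \eqref{eq:pyth}, every nearly optimal estimator is close to $F^*$. The target of $F^*$ is bounded, so with positive probability $F^*$ does not tend to $0$ at the left end of $\Omega$. Hence no bijection from $\mathbb{R}$ attains the infimum, and the limit of the best boundary-free estimators is not itself boundary-free.
\end{remark}

The next theorem evaluates $\rho_n$ and gives an explicit substitute for $F^*$.

\begin{theorem}\label{thm:rho}
Under the conditions C1-C4, for every $n\ge2$,
\begin{gather}\label{eq:bound}
E[\widetilde{CvM}]\ge\frac16-\frac3{20}\left(\frac4{n-1}\right)^{1/3}.
\end{gather}
As $n\to\infty$,
\begin{gather}\label{eq:expansion}
\rho_n=\frac16-\frac3{20}\left(\frac4n\right)^{1/3}+\frac9{140}\left(\frac4n\right)^{2/3}+O\left(\frac1n\right).
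\end{gather}
The value $\rho_n+O(1/n)$ is attained by the uniform kernel on $[-1,1]$ with
\begin{gather}\label{eq:explicit}
g^{-1}(x)=2\sin\left(\frac13\arcsin[2F(x)-1]\right),\qquad h=\left(\frac4n\right)^{1/3}.
\end{gather}
\end{theorem}

\begin{remark}
The map \eqref{eq:explicit} carries the data to the density $\frac34(1-y^2)$ on $(-1,1)$, a rescaled $Beta(2,2)$ law. Thus the Epanechnikov shape, familiar as an optimal kernel, appears here as the optimal law of the transformed data. By \eqref{eq:expansion}, the best transformation is worth $(0.9+o(1))(2n)^{2/3}$ extra observations, whatever $F$ is.
\end{remark}

\section{Best boundary-free kernel-smoothed KS statistic}
The supremum of the empirical process is rarely attained far in the tails. The bias required by Theorem \ref{thm:identity} can therefore be placed there at little cost, and the possible gain is much larger than in section 2.

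\begin{theorem}\label{thm:ksmean}
There are absolute constants $0<c_1<c_2$ such that, under the conditions C1-C4 and for all large $n$,
\begin{gather}
\frac{c_1}{(n\log^5n)^{1/8}}\le E[\sqrt n\,KS_n]-\inf_{g,K,h}E[\sqrt n\,\widetilde{KS}]\le\frac{c_2}{(n\log^5n)^{1/8}}.
\end{gather}
\end{theorem}

Fauzi and Maesono (2020) recommend taking critical values for $\widetilde{KS}$ from the classical table. Let $B$ be a standard Brownian bridge and $\|\cdot\|$ the supremum norm. The critical value $z$ has nominal level $\alpha(z)=P(\|B\|>z)$. The following theorem shows how far the true level can fall below it.

\begin{theorem}\label{thm:kssize}
For each compact interval $J\subset(0,\infty)$ there are constants $0<c_1<c_2$ such that, under the conditions C1-C4, for all large $n$ and all $z\in J$,
\begin{gather}
\frac{c_1}{(n\log^2n)^{1/8}}\le\alpha(z)-\inf_{g,K,h}P(\sqrt n\,\widetilde{KS}>z)\le\frac{c_2}{(n\log^2n)^{1/8}}.
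\end{gather}
\end{theorem}

Both orders are attained with any fixed kernel that has a finite third absolute moment. Write $\mu_2=\int v^2K(v)\dd v$, and put
\begin{gather}\label{eq:par}
\delta=\frac{z^2}{64\log n},\qquad b=\left(\frac{z\delta}{4\mu_2\sqrt n}\right)^{1/2},\qquad\ell=\frac\delta b,\qquad a=\frac{1-\delta}{2b}.
\end{gather}
We use the flat-topped target density
\begin{gather}\label{eq:flat}
p(y)=b\exp\left\{-\pi(|y|-a)_+^2/\ell^2\right\},\qquad y\in\mathbb{R}.
\end{gather}
For Theorem \ref{thm:kssize}, $z$ is the critical value. For Theorem \ref{thm:ksmean}, we take $z=(\log n)^{-1/2}$.

\begin{remark}
The two powers of the logarithm can be understood informally as follows. If $\sqrt n\int|Bias[\widetilde F]|\dd F=A$, smoothing gains at most order $D^{1/4}\le(2A/\sqrt n)^{1/4}$. At the threshold $z$, the best placed bias costs roughly $\exp\{-C(z^{-2}+z^3/A)\}$, and this must be polynomially small in $n$. A fixed $z$ allows $A$ of order $1/\log n$. The mean involves all thresholds, and the worst one, $z\approx A^{1/5}$, allows only $A$ of order $(\log n)^{-5/2}$.
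\end{remark}

\begin{remark}\label{rem:fixed}
Suppose that $g$ and $K$ are fixed, that $\mu_2<\infty$, and that $F\circ g$ has a bounded continuous second derivative. Then, for some $\varepsilon>0$, the reduction of the mean is at most $O(n^{-1/8-\varepsilon})$ for every choice of bandwidths. So letting the transformation depend on $n$ improves the exponent for KS, while it can improve only the constant for CvM.
\end{remark}

\section{Numerical studies}
We now compare fixed transformations with the optimum of section 2. The numbers come from closed-form integrals and involve no simulation. If $g^{-1}(X_1)$ has a fixed smooth density $p$, the classical expansion (Swanepoel 1988) is
\begin{gather*}
E[\widetilde{CvM}]=\frac16-h\psi\int p^2+\frac{nh^4\mu_2^2}{4}\int(p')^2p+o(h+nh^4),\qquad\psi=\int W(1-W).
\end{gather*}
After minimizing over $h$, the ratio of the gain to the optimal gain $\frac16-\rho_n$ tends to
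\begin{gather}\label{eq:eff}
\left(\frac{9\psi^4}{\mu_2^2}\right)^{1/3}\left(\frac{125}{36}\Gamma(p)\right)^{1/3},\qquad\Gamma(p)=\frac{(\int p^2)^4}{\int(p')^2p}.
\end{gather}
The first factor is at most $1$ by the result of Swanepoel and Jones. The second is at most $1$ by a case of the inequality of Sz.-Nagy (1941). Theorems \ref{thm:exact} and \ref{thm:rho} show that nothing more is gained by leaving the range where this expansion is valid. Table \ref{tab:eff} lists \eqref{eq:eff} for several cases from the simulations of Fauzi and Maesono (2020).

\begin{table}[ht]
\centering
\caption{Limiting fraction of the optimal CvM gain}\label{tab:eff}
\begin{tabular}{llccc}
\toprule
Distribution&$g^{-1}$&$\Gamma(p)$&Uniform kernel&Gaussian kernel\\
\midrule
any&\eqref{eq:explicit}&$0.2880$&$1$&$0.970$\\
$U(0,1)$&probit&$0.2067$&$0.895$&$0.868$\\
$U(0,1)$&logit&$0.1620$&$0.826$&$0.801$\\
$Beta(2,2)$&logit&$0.1824$&$0.859$&$0.833$\\
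log-normal&$\log$&$0.2067$&$0.895$&$0.868$\\
$Gamma(2,2)$&$\log$&$0.1802$&$0.855$&$0.829$\\
$Weibull(2,2)$&$\log$&$0.1582$&$0.819$&$0.794$\\
\bottomrule
\end{tabular}
\end{table}

In these cases the usual maps already obtain between $79\%$ and $90\%$ of the possible gain. For uniform data the probit is somewhat better than the logit. For $Beta(2,2)$ data the map \eqref{eq:explicit} is affine, so the leading term of the gain is maximized by not transforming at all. At $n=50$, inequality \eqref{eq:bound} shows that no triple reduces the CvM risk by as much as $40\%$, for any distribution.

\section{Conclusion}
We have found the best transformation and kernel for the CvM distance at every sample size, and the exact order of the best improvement for the KS distance. The optimal maps depend on $F$. They are available when a simple hypothesis is tested, and they serve as benchmarks in estimation. By conditioning, the upper bounds on the gain also cover triples chosen from an independent pilot sample. They do not cover triples computed from the sample itself, and we have made no claim about power. The sharp constants in Theorems \ref{thm:ksmean} and \ref{thm:kssize} remain open.

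\section*{Bibliography}
{\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Anderson, T. W. 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \textit{Proceedings of the American Mathematical Society} 6: 170--176

Asmussen, S., P. Glynn, and J. Pitman. 1995. Discretization error in simulation of one-dimensional reflecting Brownian motion. \textit{Annals of Applied Probability} 5: 875--896

Azzalini, A. 1981. A note on the estimation of a distribution function and quantiles by a kernel method. \textit{Biometrika} 68: 326--328

Bisewski, K., and J. Ivanovs. 2020. Zooming-in on a L\'evy process: failure to observe threshold exceedance over a dense grid. \textit{Electronic Journal of Probability} 25. arXiv:1904.06162

Chac\'on, J. E., P. Monfort, and C. Tenreiro. 2014. Fourier methods for smooth distribution function estimation. \textit{Statistics and Probability Letters} 84: 223--230

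Devroye, L., and C. S. Penrod. 1984. Distribution-free lower bounds in density estimation. \textit{Annals of Statistics} 12: 1250--1262

Falk, M. 1983. Relative efficiency and deficiency of kernel type estimators of smooth distribution functions. \textit{Statistica Neerlandica} 37: 73--83

Fauzi, R. R., and Y. Maesono. 2020. Boundary-free kernel-smoothed goodness-of-fit tests for data on general interval. arXiv:2005.13794

Gin\'e, E., and R. Nickl. 2009. An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation. \textit{Probability Theory and Related Fields} 143: 569--596

Hjort, N. L., and S. G. Walker. 2001. A note on kernel density estimators with optimal bandwidths. \textit{Statistics and Probability Letters} 54: 153--159. arXiv:2604.14181

Hodges, J. L., and E. L. Lehmann. 1956. The efficiency of some nonparametric competitors of the $t$-test. \textit{Annals of Mathematical Statistics} 27: 324--335

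Joe, H. 1988. Majorization, entropy and paired comparisons. \textit{Annals of Statistics} 16: 915--925

Jones, M. C. 1990. The performance of kernel density functions in kernel distribution function estimation. \textit{Statistics and Probability Letters} 9: 129--132

Koml\'os, J., P. Major, and G. Tusn\'ady. 1975. An approximation of partial sums of independent RV's, and the sample DF. I. \textit{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 32: 111--131

Nadaraya, E. A. 1964. Some new estimates for distribution functions. \textit{Theory of Probability and Its Applications} 9: 497--500

Pitman, J., and M. Yor. 1996. Decomposition at the maximum for excursions and bridges of one-dimensional diffusions. In \textit{It\^o's Stochastic Calculus and Probability Theory}, 293--310. Tokyo: Springer

Pr\'ekopa, A. 1973. On logarithmic concave measures and functions. \textit{Acta Scientiarum Mathematicarum} 34: 335--343

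Reiss, R. D. 1981. Nonparametric estimation of smooth distribution functions. \textit{Scandinavian Journal of Statistics} 8: 116--119

Swanepoel, J. W. H. 1988. Mean integrated squared error properties and optimal kernels when estimating a distribution function. \textit{Communications in Statistics -- Theory and Methods} 17: 3785--3799

Swanepoel, J. W. H., and F. C. Van Graan. 2005. A new kernel distribution function estimator based on a non-parametric transformation of the data. \textit{Scandinavian Journal of Statistics} 32: 551--562

Sz.-Nagy, B. 1941. \"Uber Integralungleichungen zwischen einer Funktion und ihrer Ableitung. \textit{Acta Scientiarum Mathematicarum} 10: 64--74

Terrell, G. R. 1990. The maximal smoothing principle in density estimation. \textit{Journal of the American Statistical Association} 85: 470--477

van der Vaart, A. 1994. Weak convergence of smoothed empirical processes. \textit{Scandinavian Journal of Statistics} 21: 501--504

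Wand, M. P., J. S. Marron, and D. Ruppert. 1991. Transformations in density estimation. \textit{Journal of the American Statistical Association} 86: 343--353

Williams, D. 1974. Path decomposition and continuity of local time for one-dimensional diffusions, I. \textit{Proceedings of the London Mathematical Society} 28: 738--768
\par}

\appendix
\section*{Appendix}
Replacing $X_i$ by $U_i=F(X_i)$, we may assume that $\Omega=(0,1)$ and $F(u)=u$. Let $T=G^{-1}$ be the quantile function of the target, and let $\xi$ have density $K$. Define
\begin{gather*}
V_u=G(T(u)+\xi),\qquad w(u,v)=W(T(u)-T(v))=P(V_u\ge v),\qquad Sf(u)=E_\xi[f(V_u)].
\end{gather*}
Then $\widetilde F(u)=n^{-1}\sum_iw(u,U_i)=SF_n(u)$. The bias is the continuous function $\beta(u)=\int_0^1w(u,v)\dd v-u=E[V_u]-u$. The operator $S$ preserves constants and satisfies $\|Sf\|\le\|f\|$. By C2,
\begin{gather}\label{eq:skew}
0\le w\le1,\qquad w(u,v)+w(v,u)=1.
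\end{gather}
We write $\bar u=u-\frac12$. Integrals in $u$ and $v$ are over $(0,1)$, and $c$, $C$ are positive constants that may change from line to line.

\subsection*{proof of theorem \ref{thm:identity}}
By \eqref{eq:skew}, the function $e(u,v)=w(u,v)-I(v\le u)$ is antisymmetric off the diagonal. Since $\beta(u)=\int e(u,v)\dd v$, every bounded measurable $f$ satisfies
\begin{gather}\label{eq:flux}
-\int f\beta=\iint_{u<v}w(u,v)[f(v)-f(u)]\dd u\dd v.
\end{gather}
The tail formula for a second moment gives $E(V_u-u)^2=2\int(v-u)e(u,v)\dd v$. Therefore
\begin{gather*}
D=\int E(V_u-u)^2\dd u=4\iint_{u<v}w(u,v)(v-u)\dd u\dd v=-4\int\bar u\beta,
\end{gather*}
where the last step is \eqref{eq:flux} with $f(u)=\bar u$. The inequality follows from $|\bar u|\le\frac12$.

\subsection*{proof of theorem \ref{thm:exact}}
We minimize over all functions $w$ that satisfy \eqref{eq:skew}. This is a convex problem, and its solution turns out to be a transformed kernel. A finite analogue occurs in paired comparisons, where linear models minimize convex sums subject to given scores (Joe 1988).

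Let $K_0$ be the uniform density on $[-1,1]$. For $|y|<L$, formula \eqref{eq:pn} reads
\begin{gather*}
p_n(y)=\frac1n\sum_{k\ge0}\left(1-\frac1n\right)^kP(N_y>k).
\end{gather*}
So $p_n$ is even and $1/n\le p_n\le1$ on $(-L,L)$. Its integral is strictly increasing in $L$, is continuous in $L$ by dominated convergence, and lies between $2L/n$ and $2L$. Hence it equals $1$ for exactly one $L$.

Conditioning on the first step of the walk gives $np_n-(n-1)p_n*K_0=1$ on $(-L,L)$. Let $G_*$ be the distribution function of $p_n$. Integrating from $0$ to $y$, we get
\begin{gather*}
n\left[G_*(y)-\tfrac12\right]-(n-1)\left[(G_**K_0)(y)-\tfrac12\right]=y,\qquad|y|<L.
\end{gather*}
For any $w$, put $s=w-\frac12$ and $m(u)=\int s(u,v)\dd v$. Mark the quantities belonging to $F^*$ with a star. At $y=T_*(u)$ the last equation becomes
\begin{gather}\label{eq:euler}
n\bar u-(n-1)m_*(u)=T_*(u).
\end{gather}

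Adding the variance and the squared bias, we have
\begin{gather}\label{eq:risk}
E[\widetilde{CvM}]=\iint s^2+(n-1)\int m^2-2n\int\bar um+\frac n{12}.
\end{gather}
In the same way, $nE\int(\widetilde F-F^*)^2=\iint(s-s_*)^2+(n-1)\int(m-m_*)^2$. Expand \eqref{eq:risk} around $s_*$, and use \eqref{eq:euler} and the antisymmetry of $s-s_*$. This gives
\begin{eqnarray*}
E[\widetilde{CvM}]-\rho_n-nE\int(\widetilde F-F^*)^2&=&2\iint(s-s_*)[s_*-T_*(u)]\\
&=&\iint(s-s_*)\big[2s_*-\{T_*(u)-T_*(v)\}\big].
\end{eqnarray*}
For the kernel $K_0$, the number $2s_*(u,v)$ is $T_*(u)-T_*(v)$ truncated to $[-1,1]$. The integrand therefore vanishes where $|T_*(u)-T_*(v)|\le1$. Where $T_*(u)-T_*(v)>1$, both factors are nonpositive, because $s\le\frac12=s_*$. Where $T_*(u)-T_*(v)<-1$, both are nonnegative. This proves \eqref{eq:pyth}.

Finally, $T_*(u)+\varepsilon\log\frac u{1-u}$ is an increasing bijection onto $\mathbb{R}$ for every $\varepsilon>0$. With the kernel $K_0$, its risk \eqref{eq:risk} tends to $\rho_n$ as $\varepsilon\to0$, by bounded convergence.

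\subsection*{proof of theorem \ref{thm:rho}}
Substituting $s^2=\frac14-w(1-w)$ and $m=\bar u+\beta$ into \eqref{eq:risk} gives
\begin{gather}\label{eq:risk2}
E[\widetilde{CvM}]=\frac16-\iint w(1-w)-2\int\bar u\beta+(n-1)\int\beta^2.
\end{gather}
Let $p(y)=\frac3{4L^3}(L^2-y^2)_+$, the density that minimizes $\int p^2$ for a given variance (Hodges and Lehmann 1956). Let $Q$ be its quantile function and $q=1/Q'=p\circ Q$. Direct integration shows that
\begin{gather*}
\int Q^2=\frac{L^2}5,\qquad\int\bar uQ=\frac{9L}{70},\qquad\int q=\frac3{5L},\qquad\int q^2=\frac{27}{70L^2}.
\end{gather*}

For the lower bound, take $4L^3=n-1$. Put $T_1=Q+\bar u$ and $\Delta=T_1(v)-T_1(u)$. We insert $(n-1)\beta^2\ge-2Q\beta-Q^2/(n-1)$ into \eqref{eq:risk2} and apply \eqref{eq:flux} with $f=T_1$. Since $w\ge0$,
\begin{eqnarray*}
E[\widetilde{CvM}]&\ge&\frac16-\frac1{20L}+2\iint_{u<v}[w^2-w(1-\Delta)]\\
&\ge&\frac16-\frac1{20L}-\frac14\iint(1-|\Delta|)_+^2.
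\end{eqnarray*}
Let $p_1$ be the density of $T_1(U_1)$. By the Cauchy-Schwarz inequality, the density of $T_1(U_2)-T_1(U_1)$ is at most $\int p_1^2=\int1/T_1'=\int q/(1+q)$. As $\int_{-1}^1(1-|t|)^2\dd t=\frac23$, we obtain
\begin{gather*}
E[\widetilde{CvM}]\ge\frac16-\frac1{20L}-\frac16\int\frac q{1+q}.
\end{gather*}
The inequality $q/(1+q)\le q$ gives \eqref{eq:bound}. The inequalities $q/(1+q)\le q-q^2+q^3$ and $q\le1/L$ give
\begin{gather*}
\rho_n\ge\frac16-\frac3{20L}+\frac9{140L^2}-O(L^{-3}),
\end{gather*}
which is one half of \eqref{eq:expansion}.

For the other half, use the kernel $K_0$ and the target $p$ with $4L^3=n$. This is the choice \eqref{eq:explicit}, because $3y-y^3=2\sin3\theta$ when $y=2\sin\theta$. For $|t|\le1$,
\begin{gather*}
\int p(y)p(y+t)\dd y=\int p^2-\frac12\int[p(y+t)-p(y)]^2\dd y=\frac3{5L}+O(L^{-3}).
\end{gather*}
Since $\int W(1-W)=\frac13$, it follows that $\iint w(1-w)=\frac1{5L}+O(L^{-3})$.

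The function $G$ is cubic on $[-L,L]$. So $\beta(u)=p'(Q(u))/6=-Q(u)/n$ whenever $|Q(u)|\le L-1$. The remaining $u$ form a set of measure $O(L^{-2})$, on which both $\beta$ and $Q/n$ are $O(L^{-2})$. Hence
\begin{gather*}
(n-1)\int\beta^2=\frac1{20L}+O(L^{-3}),\qquad-2\int\bar u\beta=\frac9{140L^2}+O(L^{-4}).
\end{gather*}
By \eqref{eq:risk2}, the risk of \eqref{eq:explicit} has the expansion \eqref{eq:expansion}. It is at least $\rho_n$, because the proof of \eqref{eq:pyth} used only \eqref{eq:skew}.

\subsection*{lemmas for section 3}
Let $M=\max B$, attained at $\tau$, and put $R=M-B$. We use the decomposition at the maximum (Williams 1974; Pitman and Yor 1996). The pair $(\tau,M)$ has density
\begin{gather}\label{eq:joint}
\sqrt{2/\pi}\;y^{-1}\zeta^3e^{-\zeta^2/2},\qquad\zeta=\frac y{\sqrt{t(1-t)}},\qquad0<t<1,\quad y>0.
\end{gather}
In particular, $\tau$ is uniform, and $M^2/[\tau(1-\tau)]$ is an independent $\chi^2_3$ variable. Given $(\tau,M)=(t,y)$, the paths $R(t-\cdot)$ and $R(t+\cdot)$ are independent three-dimensional Bessel bridges from $0$ to $y$, of lengths $t$ and $1-t$. Such a bridge of length $t'$ has the law of $|\mathbf{B}(s)+(ys/t',0,0)|$, where $\mathbf{B}$ is a three-dimensional Brownian bridge of length $t'$ from $0$ to $0$. The use of Bessel processes to measure how much of a maximum is missed comes from work on discretization (Asmussen \textit{et al}. 1995; see also Bisewski and Ivanovs 2020).

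The first lemma bounds the benefit of smoothing in terms of $D$.

\begin{lemma}\label{lem:gain}
Let $H=\sup_{u\ne v}|B(u)-B(v)|/|u-v|^{1/3}$, which has finite moments of all orders. There is an absolute constant $C$ such that, for every triple and every $z>0$,
\begin{gather*}
\|SB-B\|\le H(3D)^{1/9},\qquad E\|B\|-E\|SB\|\le CD^{1/4},\qquad P(\|SB\|\le z<\|B\|)\le\frac CzD^{1/4}.
\end{gather*}
\end{lemma}

\noindent\textit{Proof.} For each value of $\xi$, the map $u\mapsto V_u$ is nondecreasing with values in $[0,1]$. If $V_u-u=d>0$, then $V_t-t\ge d-(t-u)$ for $u\le t<u+d$, so $\int(V_t-t)^2\dd t\ge d^3/3$. The case $d<0$ is symmetric. Thus $E|V_u-u|^3\le3D$ for every $u$. Since $|SB(u)-B(u)|\le H\,E|V_u-u|^{1/3}$, the first claim follows.

Put $r(t)=E|V_t-t|^{1/2}$, so that $\int r\le D^{1/4}$. Given $(\tau,M)=(t,y)$, the Bessel representation yields $E[R(v)^2]\le(3+\zeta^2)|v-t|$. By Minkowski's inequality,
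\begin{gather}\label{eq:second}
E[\{SR(t)\}^2\mid\tau=t,M=y]\le(3+\zeta^2)r(t)^2.
\end{gather}
On the event $\|B\|=M$ we have $\|B\|-\|SB\|\le M-SB(\tau)=SR(\tau)$. By the symmetry $B\mapsto-B$ and \eqref{eq:second},
\begin{gather*}
E\|B\|-E\|SB\|\le2E[SR(\tau)]\le2\sqrt6\int r.
\end{gather*}
Similarly, $P(\|SB\|\le z<\|B\|)\le2P(0<M-z\le SR(\tau))$. For $y>z$, the density \eqref{eq:joint} multiplied by $3+\zeta^2$ is at most $C/z$. By \eqref{eq:second} and Markov's inequality, the last probability is at most
\begin{gather*}
\frac Cz\int_0^1\int_z^\infty\min\left\{1,\frac{r(t)^2}{(y-z)^2}\right\}\dd y\dd t=\frac{2C}z\int r.\qquad\square
\end{gather*}

The inequality of Anderson (1955) states that $P(\|Y+\phi\|\le z)\le P(\|Y\|\le z)$ for a centered Gaussian process $Y$ and a nonrandom function $\phi$. The second lemma bounds the difference from below when $Y=B$.

\begin{lemma}\label{lem:cost}
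Let $\phi$ be bounded and continuous on $(0,1)$, with $\int|\phi|\ge A$, where $0<A\le\min(1,z)$. Then, for an absolute constant $c$,
\begin{gather*}
P(\|B\|\le z)-P(\|B+\phi\|\le z)\ge\frac{cA^5}{z^4}\exp\left(-\frac{\pi^2}{8z^2}-\frac{8z^3}A\right).
\end{gather*}
\end{lemma}

\noindent\textit{Proof.} We first show that
\begin{gather}\label{eq:anderson}
P(\|B+\phi\|\le z)\le E\left[I(\|B\|\le z)\exp\left\{-2\big(\big\||B|+|\phi|\big\|-z\big)_+^2\right\}\right].
\end{gather}
The Pr\'ekopa-Leindler inequality (Pr\'ekopa 1973) concerns nonnegative measurable functions on $\mathbb{R}^k$. It says that if $f_0(y)\ge[f_1(y+d)f_2(y-d)]^{1/2}$ for all $y$ and $d$, then $\int f_0\ge(\int f_1\int f_2)^{1/2}$.

Take distinct points $u_1,\dots,u_k\in(0,1)$ and write $\phi_i=\phi(u_i)$. Let $\gamma$ and $\Sigma$ be the density and the covariance matrix of $(B(u_i))_{i\le k}$. Put
\begin{gather*}
f_1(y)=\gamma(y)I\big(\max_i|y_i+\phi_i|\le z\big),\qquad f_2(y)=f_1(-y).
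\end{gather*}
If $f_1(y+d)f_2(y-d)>0$, then $|y_i|+|d_i+\phi_i|\le z$ for all $i$. Hence $|y_i|\le z$ and $|d_i|\ge|y_i|+|\phi_i|-z$. Also,
\begin{gather*}
[\gamma(y+d)\gamma(y-d)]^{1/2}=\gamma(y)e^{-d^\top\Sigma^{-1}d/2},\qquad d^\top\Sigma^{-1}d\ge d_i^2/\Sigma_{ii}\ge4d_i^2.
\end{gather*}
So we may take $f_0(y)=\gamma(y)I(\max_i|y_i|\le z)\exp\{-2\max_i(|y_i|+|\phi_i|-z)_+^2\}$. Letting the points increase to a dense set proves \eqref{eq:anderson}.

Next we show that, for $0<\eta\le z$ and $0<u<1$,
\begin{gather}\label{eq:wall}
P(\|B\|\le z,\ |B(u)|\ge z-\eta)\ge\frac{\eta^3}{z^4}\exp\left(-\frac{\pi^2}{8z^2}-\frac{z^2}{2u(1-u)}\right).
\end{gather}
Let $k_t(y)$ be the density at time $t$ of Brownian motion started at $0$ and killed on leaving $(-z,z)$. For $z=1$, the eigenfunction expansion and Jacobi's product formula give, with $\lambda=e^{-\pi^2t}$,
\begin{eqnarray*}
k_t(y)&=&\sum_{j\ge0}\lambda^{(2j+1)^2/8}\cos\frac{(2j+1)\pi y}2\\
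&=&\lambda^{1/8}\cos\frac{\pi y}2\prod_{j\ge1}(1-\lambda^j)(1+2\lambda^j\cos\pi y+\lambda^{2j}).
\end{eqnarray*}
The infinite product is at least $\prod_j(1-\lambda^j)^3\ge e^{-1/(2t)}$, because
\begin{gather*}
-\sum_{j\ge1}\log(1-\lambda^j)\le-\int_0^\infty\log(1-\lambda^s)\dd s=\frac1{6t}.
\end{gather*}
Using $\cos(\pi y/2)\ge1-|y|$ and scaling, we get for general $z$
\begin{gather*}
k_t(y)\ge\frac{z-|y|}{z^2}\exp\left(-\frac{\pi^2t}{8z^2}-\frac{z^2}{2t}\right).
\end{gather*}
Integrating $P(\|B\|\le z,B(u)\in\mathrm{d}y)=\sqrt{2\pi}\,k_u(y)k_{1-u}(y)\dd y$ over $z-\eta\le|y|\le z$ proves \eqref{eq:wall}.

Now suppose that $\|\phi\|\ge2z$. By \eqref{eq:anderson}, the difference in the lemma is at least $(1-e^{-2z^2})P(\|B\|\le z)$. We apply \eqref{eq:wall} with $u=\frac12$ and $\eta=A$. The claim follows because $1-e^{-2z^2}\ge cA^2$ and $2z^2\le8z^3/A$.

Suppose instead that $\|\phi\|<2z$, and put $d_0=A/(8z)$. The two end intervals of length $d_0$ contribute at most $A/2$ to $\int|\phi|$. So $|\phi(u)|\ge A/2$ for some $u\in[d_0,1-d_0]$. By \eqref{eq:anderson}, the difference is at least
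\begin{gather*}
(1-e^{-A^2/8})\,P(\|B\|\le z,\ |B(u)|\ge z-A/4).
\end{gather*}
The claim follows from \eqref{eq:wall} and $2u(1-u)\ge d_0$. $\square$

\medskip
The third lemma shows that a flat target attains the order in Lemma \ref{lem:gain}.

\begin{lemma}\label{lem:flat}
Fix $K$ and a compact interval $J\subset(0,\infty)$. There is $c>0$ such that the following holds for all small $b$. If $G'=b$ on $G^{-1}([\frac14,\frac34])$, then
\begin{gather*}
P(\|SB\|\le z)\ge P(\|B\|\le z)+c\sqrt b\quad(z\in J),\qquad E\|SB\|\le E\|B\|-c\sqrt b.
\end{gather*}
\end{lemma}

\noindent\textit{Proof.} Choose $\theta>0$ so that every interval of length $2\theta$ has $K$-mass at most $\frac12$. For small $b$ we then have $P(|V_u-t|\ge\theta b)\ge\frac12$ for all $u\in(0,1)$ and all $t\in[\frac13,\frac23]$.

Condition on $(\tau,M)=(t,y)$, where $t\in[\frac13,\frac23]$ and $y\ge\min J$. The event $\max R\le3y/2$ occurs if both three-dimensional bridges stay within distance $y/2$ of the origin. Its probability is thus at least $2c_0$, for some $c_0>0$ that depends only on $J$.

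A Bessel bridge from $y'>0$ to $y$, of length $t'$, is a Brownian bridge conditioned to stay positive. So it stays above $\varepsilon<\min(y,y')$ with probability
\begin{gather*}
\frac{1-e^{-2(y'-\varepsilon)(y-\varepsilon)/t'}}{1-e^{-2y'y/t'}}\ge\frac{(y'-\varepsilon)(y-\varepsilon)}{y'y}\ge1-\frac\varepsilon{y'}-\frac\varepsilon y.
\end{gather*}
The final bound holds trivially for larger $\varepsilon$. We apply it with $y'=R(t\pm\theta b)$. This is the length of a three-dimensional normal vector whose coordinates are independent, with common variance at least $\theta b/2$. Hence $E[1/y']\le2/\sqrt{\theta b}$, and for $\kappa>0$ the conditional probability satisfies
\begin{gather*}
P\left(\inf_{|v-t|\ge\theta b}R(v)\le2\kappa\sqrt b\right)\le4\kappa\left(\frac2{\sqrt\theta}+\frac{\sqrt b}y\right).
\end{gather*}
Fix $\kappa$ so that the right side is at most $c_0$ for $b\le1$.

With conditional probability at least $c_0$, we therefore have $\kappa\sqrt b\le SR(u)\le3y/2$ for all $u$. For small $b$ this implies $\|SB\|\le y-\kappa\sqrt b$. By \eqref{eq:joint},
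\begin{gather*}
P(\|SB\|\le z<\|B\|)\ge c_0P\left(\tfrac13\le\tau\le\tfrac23,\ z<M\le z+\kappa\sqrt b\right)\ge c\sqrt b.
\end{gather*}
Since $\|SB\|\le\|B\|$, this is the first claim, and integration over $z$ gives the second. $\square$

\subsection*{proof of theorems \ref{thm:ksmean} and \ref{thm:kssize}}
Let $B_n(u)=\sqrt n[F_n(u)-u]$. By Koml\'os \textit{et al}. (1975), $B_n$ and $B$ can be constructed on one probability space so that
\begin{gather*}
P\left(\sqrt n\|B_n-B\|>C\log n+t\right)\le Ce^{-ct},\qquad t>0.
\end{gather*}
Put $\phi=\sqrt n\beta$ and $Z=\|SB+\phi\|$. Since $\sqrt n\,\widetilde{KS}=\|SB_n+\phi\|$, both $|\sqrt n\,\widetilde{KS}-Z|$ and $|\sqrt n\,KS_n-\|B\||$ are at most $\|B_n-B\|$, for every triple. This error has mean $O(n^{-1/2}\log n)$, and it exceeds $n^{-1/5}$ with probability $O(1/n)$. We also use the fact that $\|B\|$ has a bounded density.

\medskip\noindent\textit{Upper bounds on the gain.} By the coupling, it is enough to bound $E\|B\|-EZ$, and to bound $P(Z\le z)-P(\|B\|\le z)$ on a slightly larger interval $J$. Take $A=\Lambda(\log n)^{-5/2}$ for the first quantity and $A=\Lambda/\log n$ for the second. The constant $\Lambda$ is chosen below. There are three cases.

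First, suppose that $\int|\phi|\le A$. Theorem \ref{thm:identity} gives $D\le2A/\sqrt n$. By Anderson's inequality, $Z$ is stochastically at least as large as $\|SB\|$. Lemma \ref{lem:gain} then bounds each quantity by $C(A/\sqrt n)^{1/4}$, which is the required order.

Second, suppose that $\|\phi\|\ge n^{1/4}$. Then $Z\ge n^{1/4}-\|B\|$, and both quantities are negative for large $n$.

Third, suppose that $\int|\phi|>A$ and $\|\phi\|<n^{1/4}$. Now $D\le2n^{-1/4}$, so $E\|SB-B\|\le Cn^{-1/36}$ by Lemma \ref{lem:gain}. For the mean, we have
\begin{gather*}
E\|B+\phi\|-E\|B\|=\int_0^\infty\big[P(\|B\|\le z)-P(\|B+\phi\|\le z)\big]\dd z.
\end{gather*}
The integrand is nonnegative. Applying Lemma \ref{lem:cost} on $A^{1/5}\le z\le2A^{1/5}$ shows that the integral is at least $\exp(-CA^{-2/5})$. Thus
\begin{gather*}
E\|B\|-EZ\le Cn^{-1/36}-n^{-C\Lambda^{-2/5}}.
\end{gather*}
For the probability, Markov's inequality and Lemma \ref{lem:cost} give
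\begin{eqnarray*}
P(Z\le z)&\le&P(\|B+\phi\|\le z+n^{-1/72})+Cn^{-1/72}\\
&\le&P(\|B\|\le z)+Cn^{-1/72}-n^{-C/\Lambda}.
\end{eqnarray*}
The constants $C$ do not depend on $\Lambda$ or on the triple. For a large fixed $\Lambda$, both quantities are therefore negative for all large $n$.

\medskip\noindent\textit{Lower bounds on the gain.} Fix $K$ with $E|\xi|^3<\infty$. Use the target \eqref{eq:flat}, with either $z\in J$ or $z=(\log n)^{-1/2}$. It is positive everywhere, and each of its two tails has mass $b\ell/2=\delta/2$. So it defines an admissible bijection, and Lemma \ref{lem:flat} applies for large $n$.

With $y=T(u)$, the bias is $\beta(u)=E[G(y+\xi)-G(y)-\xi p(y)]$. Since $|p'|\le2b/\ell=2b^2/\delta$, the choice \eqref{eq:par} gives
\begin{gather*}
\|\phi\|\le\sqrt n\,\mu_2b^2/\delta=z/4.
\end{gather*}
If $\delta\le u\le1-\delta$, then $|y|\le a-\ell/2$, and the expression inside the expectation vanishes when $|\xi|\le\ell/2$. For these $u$ and large $n$,
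\begin{gather*}
|\phi(u)|\le\frac z{4\mu_2}E[\xi^2I(|\xi|>\ell/2)]\le\frac{Cz}\ell\le n^{-1/5}.
\end{gather*}

Let $\mathcal{E}$ be the event that $\|SB-B\|\le z/4$ and that $|B|\le z/4$ outside $[\delta,1-\delta]$. Theorem \ref{thm:identity} gives $D\le z/(2\sqrt n)$, so the first requirement fails with probability $O(1/n)$ by Lemma \ref{lem:gain}. The process $(1+t)B(t/(1+t))$ is a Brownian motion, so the second fails with probability at most $4e^{-z^2/(64\delta)}=4/n$. On $\mathcal{E}$,
\begin{gather}\label{eq:max}
Z\le\max\left\{\|SB\|+n^{-1/5},\ 3z/4\right\}.
\end{gather}

If $z\in J$, then $\sqrt b$ has order $(n\log^2n)^{-1/8}$. The coupling, \eqref{eq:max}, and Lemma \ref{lem:flat} give
\begin{gather*}
P(\sqrt n\,\widetilde{KS}\le z)\ge P(\|SB\|\le z-2n^{-1/5})-O(1/n)\ge P(\|B\|\le z)+c\sqrt b-O(n^{-1/5}).
\end{gather*}
This completes the proof of Theorem \ref{thm:kssize}.

If $z=(\log n)^{-1/2}$, then $\sqrt b$ has order $(n\log^5n)^{-1/8}$. Since $\pi^2/8>1$, Kolmogorov's formula gives
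\begin{gather*}
P(\|B\|\le z)=\frac{\sqrt{2\pi}}z\sum_{j\ge0}e^{-(2j+1)^2\pi^2/(8z^2)}=O(1/n).
\end{gather*}
On $\mathcal{E}\cap\{\|B\|>z\}$ we have $\|SB\|\ge3z/4$, so \eqref{eq:max} gives $Z\le\|SB\|+n^{-1/5}$. The complement has probability $O(1/n)$, and there $Z\le\|SB\|+z/4$. By Lemma \ref{lem:flat},
\begin{gather*}
EZ\le E\|B\|-c\sqrt b+O(n^{-1/5}).
\end{gather*}
Together with the coupling, this completes the proof of Theorem \ref{thm:ksmean}.

\subsection*{proof of remark \ref{rem:fixed}}
By the coupling, we need only consider bandwidths for which $EZ\le E\|B\|$. As in the second and third cases above, for large $n$ these satisfy $D\le2n^{-1/4}$ and $E\|B+\phi\|-E\|B\|\le Cn^{-1/36}$. For fixed $g$ and $K$, the quantity $D$ is positive and nondecreasing in $h$, so $h\to0$.

Choose $y_0$ with $(F\circ g)''(y_0)\ne0$, and let $u_0=F(g(y_0))$. Taylor's formula gives $\|\phi\|\le C\sqrt nh^2\le C|\phi(u_0)|$. Apply \eqref{eq:anderson} and \eqref{eq:wall} at $u_0$ with $\eta=\frac12\min(1,|\phi(u_0)|)$, and integrate over $1\le z\le2$. This shows that $E\|B+\phi\|-E\|B\|\ge c\eta^5$. Hence $\|\phi\|\le Cn^{-1/180}$, and the argument of the first case bounds the gain by $Cn^{-1/8-1/720}$.

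\end{document}
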